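# On the support of the solution of an optimal recovery problem for general moduli of continuity and $L_q$ norms

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G07, 49K30, 41A44, 26D10.

*Key words and phrases.* Optimal recovery, Hölder class, modulus of continuity, radius of support, optimal transport, Bahadur risk.

**Abstract.** We minimize the $L_q(\mathbb R)$ norm, $1<q<\infty$, over functions that equal 1 at the origin and whose $m$-th derivative, $m\ge1$, has modulus of continuity at most $\Omega$. Here $\Omega$ is concave and unbounded, and $\Omega(1)=1$. We prove that the solution has compact support. As $m\to\infty$, the radius of the support is asymptotic to $qm^2/\pi$, uniformly in $\Omega$, and the $m$-th root of the envelope of the solution has a triangular limit. In particular, this holds for Hölder classes as the smoothness tends to infinity through all real values. As an application we find the shortest observation interval on which the optimal Bahadur risk is attained in Gaussian white noise.

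## 1. INTRODUCTION

Many exact constants of nonparametric statistics come from one deterministic problem. Let $\beta=m+\alpha$, with $m$ an integer and $0<\alpha\le1$, and let
$$\Sigma(\beta,L)=\{f:\ |f^{(m)}(s)-f^{(m)}(t)|\le L|s-t|^\alpha,\ \ s,t\in\mathbb R\}.$$
Korostelev (1993) for $\beta\le1$, and Donoho (1994) for general $\beta$, obtained the asymptotically minimax kernel for sup-norm loss from the solution of
$$\|y\|_2\to\min,\qquad y\in\Sigma(\beta,1),\quad y(0)=1.\tag{1}$$
The same function appears in:

(a) density estimation and regression with random design, see Korostelev and Nussbaum (1999), Gaïffas (2005);

(b) sup-norm testing, see Lepski and Tsybakov (2000), Rohde (2009);

(c) estimation with Bahadur risk, see Korostelev (1996).

Let $T_\beta$ be the radius of the support of the solution of (1). It determines the window of the optimal estimator. One has $T_\beta=1$ for $\beta\le1$, and the solution of Fuller (1960) gives $T_2\approx2.71$. The main theorem of Leonov (1995, 1997) states that $T_\beta<\infty$ for all $\beta>1$; see also Leonov (1999). Zelikin (2002) proved finiteness of the support and accumulation of switchings for a Hölder problem on the half-line. Leonov (1995) raised the question of estimating the endpoint of the support. We know of no published result on its growth with $\beta$.

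We treat this question for a wider problem. Throughout, $1<q<\infty$, $m\ge1$, and $\Omega$ is a continuous concave function on $[0,\infty)$ with $\Omega(0)=0$, $\Omega(1)=1$ and $\Omega(\infty)=\infty$. Consider
$$\|y\|_q\to\min,\qquad [y]:=\sup_{s\ne t}\frac{|y^{(m)}(s)-y^{(m)}(t)|}{\Omega(|s-t|)}\le1,\quad y(0)=1.\tag{2}$$
Problem (1) with $\beta>1$ is the case $q=2$, $\Omega(d)=d^\alpha$. For related inequalities between derivatives see Magaril-Il'yaev and Tikhomirov (1997) and Bagdasarov (1998).

Let $x$ solve (2), and let $T=\sup\{|t|:x(t)\neq0\}$. We prove that $T$ is always finite (Theorem 1). We then prove (Theorem 2) that, for fixed $q$ and $m\to\infty$, uniformly in $\Omega$,
$$\frac{T}{m^2}\to\frac q\pi,\tag{3}$$
$$\Big(\sup_{|t|\ge am^2}|x(t)|\Big)^{1/m}\to\Big(1-\frac{\pi a}{q}\Big)_+\qquad\text{for every }a\ge0.\tag{4}$$
Thus the limit depends on the norm but not on the modulus. For Hölder classes no condition on the fractional part of $\beta$ is needed.

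Section 2 comments on the integer case and derives the optimality condition. Section 3 proves the theorems, and Section 4 gives the statistical application.

## 2. REMARKS ON THE INTEGER CASE AND OPTIMALITY CONDITIONS

For $\Omega(d)=d$, problem (2) is an optimal control problem for a chain of integrators. Zelikin and Borisov (1991), and after them Leonov (1995), use a scaling symmetry to bound the successive halving times of the Bellman function by a geometric progression. We borrow the idea of summing halving times, but we need other tools. A general $\Omega$ has no scaling symmetry. The constraint is also nonlocal: $|t|^\alpha\operatorname{sgn}t$ has Hölder constant 1 on each half-line and $2^{1-\alpha}$ on the line. We therefore work on the whole line, and we do not use the earlier finiteness theorems.

Let $\sigma$ be the right derivative of $\Omega$. Concavity and unboundedness give
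$$\Omega(d)\ge\min(1,d),\quad \Omega(ad)\le\max(1,a)\Omega(d),\quad 0<\sigma(d)\le\frac{\Omega(d)}d,\quad \Omega(d')\le\Omega(d)+\sigma(d)(d'-d).\tag{5}$$
In particular $[y]\le\max(2\|y^{(m)}\|_\infty,\|y^{(m+1)}\|_\infty)$.

For a pair $(s,t)$ we write $d=|s-t|$ and $\Delta f=f(s)-f(t)$. Unless stated otherwise, positive constants $C,c$ depend only on $q$. We denote by $F(D)$ the Fourier multiplier with symbol $F(\xi)$, so that differentiation has symbol $i\xi$. Put
$$E(r)=\exp(-|r|^{3/5}),\qquad E_h(r)=h^{-1}E(r/h),$$
and rescale other kernels in the same way.

A *cutoff* is a real even function $\chi$ with $\|\chi^{(j)}\|_\infty\le A^{j+1}(j!)^{3/2}$ for some $A$ and all $j$. For $0<a<b$ there is a cutoff $0\le\chi\le1$ equal to 1 on $[-a,a]$ and to 0 outside $(-b,b)$; see Hörmander (1983), Section 1.3.

**LEMMA 1.** *(i) Let $\chi$ be a cutoff. Let $F$ be holomorphic in the complex $a$-neighbourhood of $\operatorname{supp}\chi$, with $|F(z)|\le(1+|z|)^{-2}$ there. Then the convolution kernel $k$ of $(F\chi)(D)$ satisfies*
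$$|k(r)|\le C\exp(-c|r|^{2/3})\le C'E(r),$$
*with constants depending only on $\chi$ and $a$.*

*(ii) There is an even probability density $B$ such that $cE\le B\le CE$ and $|B^{(m)}|\le CE$ for all $m$.*

*Proof.* (i) The Cauchy and Leibniz formulas give $\|(F\chi)^{(j)}\|_1\le C^{j+1}(j!)^{3/2}$. Hence $|k(r)|\le C^{j+1}(j!)^{3/2}|r|^{-j}$. Now optimize in $j$.

(ii) Let $B_0$ be the square of the kernel of a nonzero cutoff supported in $[-1/4,1/4]$. Its Fourier transform is a cutoff supported in $[-1/2,1/2]$. Part (i) with $a=1/2$ gives $|B_0^{(m)}(r)|\le C\exp(-c|r|^{2/3})$ uniformly in $m\ge0$. Take $B$ proportional to $B_0*E$, and use $E(r)E(r')\le E(r-r')\le E(r)/E(r')$. □

**LEMMA 2.** *Let $y\in L_q$, $[y]\le1$, $v=y^{(m)}$ and $h>0$. Put $Z_h=h^{-m}E_h*|y|$ and $U_h=E_h*|v|$. Then, pointwise and for $1\le j\le m$,*
$$|B_h*v|\le CZ_h,\qquad |v|+U_h\le C(Z_h+\Omega(h)),\qquad |y^{(m-j)}|\le C\big(h^jZ_h+(4h)^jU_h\big).\tag{6}$$

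*Proof.* The first bound follows from $B_h*v=(B_h)^{(m)}*y$. By (5), $|v-B_h*v|\le C\Omega(h)$ and $U_h\le C(|v|+\Omega(h))$. This gives the second bound.

Let $\chi$ be a cutoff equal to 1 on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$. Lemma 1 with $a=1/4$ gives $|\chi(hD)y^{(m-j)}|\le Ch^jZ_h$. The rest of $y^{(m-j)}$ is $h^j(K_j)_h*v$, where $K_j$ has symbol $(i\xi)^{-j}(1-\chi)$. For $j\ge2$, Lemma 1 gives $|K_j|\le C4^jE$. The same bound holds for $K_1(r)=\mathbf 1_{r>0}-\int_{-\infty}^rk$, where $k$ is the kernel of $\chi$. □

**LEMMA 3.** *Problem (2) has a unique solution $x$, and $x$ is even. Put $u=x^{(m)}$, $I=\|x\|_q^q$ and $g=|x|^{q-1}\operatorname{sgn}x$. Then*
$$\|x\|_\infty=1,\qquad \|u\|_\infty+\|x'\|_\infty\le C,\qquad c\le I\le C,\qquad T\ge c.$$
*There is $\lambda\in(0,C]$ such that the functional $\Phi(y)=\lambda y(0)-\int gy$ satisfies*
$$|\Phi(y)|\le\Phi(x)[y]\quad(y\in L_q,\ [y]<\infty),\qquad \Phi(x)\ge c/m.\tag{7}$$

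*Proof.* By Bernstein's inequality, $f(t)=2\big(\sin(t/8)/(t/8)\big)^2$ has $[f]\le1$. So $f/2$ is admissible. By (6) with $h=1$, the derivatives of order at most $m$ of a minimizing sequence are uniformly bounded and equicontinuous. The Arzelà–Ascoli theorem and Fatou's lemma give a solution, with $I\le C$. Strict convexity gives uniqueness, and hence evenness.

If $|x(t_0)|>1$, then $x(t_0+\cdot)/x(t_0)$ is admissible and has smaller norm. Thus $\|x\|_\infty=1$. Now (6) with $h=1$ bounds $u$. For $m\ge2$, (6) with $h=1/4$ and $j=m-1$ bounds $x'$. It follows that $I\ge c$ and $T\ge c$.

The function $J(a)=\inf\{\|y\|_q^q:[y]\le1,\ y(0)=a\}$ is convex, with $J(0)=0$ and $J(2)\le C$. Let $q\lambda\le C$ be a subgradient at $a=1$. Then $x$ minimizes $\|y\|_q^q-q\lambda y(0)$ over $[y]\le1$. Differentiating along segments gives $\Phi(y)\le\Phi(x)$ on this set, which proves the first part of (7).

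For $b>1$ the function $y=x(b\,\cdot)$ has $[y]\le b^{m+1}$. Hölder's inequality gives $\Phi(y)\ge\Phi(x)+I(1-b^{-1/q})$. Letting $b\downarrow1$, we get $\Phi(x)\ge I/(q(m+1))$. Finally, $\lambda=I+\Phi(x)>0$. □

From now on $Z_h$ and $U_h$ refer to $y=x$. The bound on $x'$ also gives
$$\sup_{t\ge t_0}|x(t)|^{q+1}\le C\int_{t_0}^\infty|x|^q .\tag{8}$$

## 3. MAIN RESULTS

The proof has four steps.

(A) We compare $x$ with $(1-\varepsilon(1+w))x$ for an increasing weight $w$, in the spirit of Agmon (1982). This gives $T<\infty$, and $T\le Cm^2$ for large $m$ (Lemmas 4–6, Theorem 1).

(B) We represent $\Phi$ by an optimal transport plan and derive weighted estimates. One of them comes from a variation of the independent variable, as in the identity of Pohozaev (1965) (Lemmas 7, 8).

(C) Differentiating $e^{\theta t/m}e^{i\omega t}$ $m$ times produces an extra phase shift of about $\theta/\omega$. We show that optimality constrains this shift, and thereby find the growth of $\int e^{\theta t/m}|x|^q$ (Lemmas 9–11).

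(D) We deduce (3) and (4) (Theorem 2).

The first lemma handles distant pairs at which the constraint is almost active. It is what makes the results uniform in $\Omega$.

**LEMMA 4.** *There are constants $C_1,C_2\ge1$ with the following property. Let $v=u$ or $v=-u$, let $h,\zeta>0$, and let $d=|b-a|\ge R\ge C_1h$. Suppose that $v(b)-v(a)\ge\Omega(d)-\zeta$, and that $Z_h\le\zeta$ on $[b-R,b+R]$. Then $\gamma=v(b)+C_2\zeta$ satisfies*
$$\gamma\ge\zeta+\tfrac12\sigma(d)R,\qquad v(r)\le\gamma\Big(1+\frac{2|r-b|}R\Big)\ \ (r\in\mathbb R),\qquad U_h(b)\le C\gamma.\tag{9}$$

*Proof.* Take $C_1\ge2\int|r|B(r)\,dr$. By (5),
$$v(r)\le v(a)+\Omega(|r-a|)\le v(b)+\zeta+\sigma(d)(|r-a|-d).$$
Let $b'$ lie between $a$ and $b$, at distance $R$ from $b$. Integrating against $B_h(b'-r)$ and using (6), we get
$$-C'\zeta\le v(b)+\zeta-\tfrac12\sigma(d)R.$$
With $C_2=C'+2$ this is the first claim. The second follows because $|r-a|-d\le|r-b|$. It implies $B_h*v_+(b)\le2\gamma$. Hence
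$$U_h(b)\le CB_h*(2v_+-v)(b)\le C(\gamma+\zeta)\le C\gamma.\qquad□$$

Let $\kappa$ be the largest number in $[0,1]$ such that $\gamma\ge\kappa\min(1,R)$ whenever Lemma 4 applies with $|b|\le T$. At this stage $T$ may be infinite.

We have $\kappa>0$. Indeed, if $\zeta\ge1$, then $\gamma\ge1$. Otherwise $\Omega(d)\le2\|u\|_\infty+1$, so $d$ is bounded above and $\sigma(d)$ is bounded below, and (9) applies.

**LEMMA 5.** *Let $t_0\ge0$, $0<\ell\le1$, and $|x|\le\ell^m$ on $[t_0,\infty)$. Then $|x(t)|\le(\ell/2)^m$ for $t\ge t_0+Cm^2\kappa^{-1/m}\ell^{1/4}$.*

*Proof.* We choose a small $\delta$ and then a large $K$, both depending only on $q$. Apart from the bound on $t_2-t_0$, the constants below do not depend on them. Put
$$h=(K/\kappa)^{1/m}\ell^{1/2},\qquad R=C_1h,\qquad \zeta=2\|E\|_1h^{-m}\ell^m,\qquad \eta=\frac{\delta}{mh}.$$
Since $\ell^{1/2}\le\min(1,h)$,
$$\zeta\le CK^{-1}\kappa\min(1,h)\le\Omega(h).\tag{10}$$
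We have $|x|\le1$ and $\int_r^\infty E\le Ce^{-\sqrt r}$. So there is $t_1\in[t_0,\,t_0+Chm^2\log^2(2/\ell)]$ such that $Z_h\le\zeta$ on $[t_1-R,\infty)$. Define
$$w(t)=\frac{A}{1+e^{-\eta(t-t_2)}},\qquad A=K(2/\ell)^{m(q+1)},\qquad t_2=t_1+\frac1\eta\log\frac A{\delta\ell^{m+1}}.$$
Then
$$t_2-t_0\le Chm^2\log^2(2/\ell)\le Cm^2\kappa^{-1/m}\ell^{1/4}.$$
For $t\le t_1$ we have $w(t)\le\delta\ell^{m+1}$. As $Z_h\le C\ell^{-m}$ everywhere and $\ell\le\Omega(h)$, this gives
$$w(t)\big(\|Z_h\|_\infty+\Omega(h)\big)\le C\delta\,\Omega(h),\qquad t\le t_1.\tag{11}$$

Write $(wx)^{(m)}=wu+\rho$, where $\rho=\sum_{j=1}^m\binom mjw^{(j)}x^{(m-j)}$. Cauchy's estimate on discs of radius $1/\eta$ gives $|w^{(j)}|\le Cj!\,\eta^jw$. Therefore
$$\binom mj|w^{(j)}|\le C(\delta/h)^jw,\qquad \binom mj|w^{(j+1)}|\le C(\delta/h)^{j+1}w.$$
Inserting (6) and summing geometric series, we obtain for $\delta\le1/8$
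$$|\rho|\le C\delta w(Z_h+U_h),\qquad |\rho'|+|w'u|\le C\delta h^{-1}w(Z_h+\Omega(h)).\tag{12}$$

Let $\mu=\min\big(1/2,\ \zeta/(4\|u\|_\infty)\big)$, and call a pair *tight* if $\Delta u\ge(1-\mu)\Omega(d)$. A tight pair has $\Delta u\ge\Omega(d)/2$. Hence $\Omega(d)\le4\|u\|_\infty$ and $\Delta u\ge\Omega(d)-\zeta$. We claim that every tight pair satisfies
$$\Delta(wu+\rho)\ge-\tfrac12\Omega(d).\tag{13}$$

*Case $d\le R$.* Between $s$ and $t$ the weight varies by a bounded factor. Also $(d/h)\Omega(h)\le C\Omega(d)$. Let $Z$ be the maximum of $Z_h$ between $s$ and $t$. By (6) and (12),
$$\Delta(wu+\rho)\ge w(s)\Big(\Delta u-C\delta\,\frac dh\,(Z+\Omega(h))\Big).$$
If $s,t\le t_1$, then (13) follows from (11). Otherwise $Z\le\zeta\le\Omega(h)$, and the right side is nonnegative.

*Case $d>R$.* The left side of (13) is the sum of two terms $\pm(wu+\rho)(b)$, with the plus sign at $b=s$ and the minus sign at $b=t$. If $b\le t_1$, the term is at least $-C\delta\Omega(h)\ge-\Omega(d)/4$, by (6), (11) and (12). If $b>T$, it is zero. If $t_1<b\le T$, then Lemma 4 applies, and the term is at least
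$$w(b)\big(\gamma-C_2\zeta-C\delta(\zeta+\gamma)\big).$$
This is nonnegative, because $\zeta\le C\gamma/K$ by (10) and the definition of $\kappa$. So (13) holds.

Put $y=(1+w)x$. Then $y\in L_q$ and $[y]<\infty$, and (13) gives $\Delta y^{(m)}\ge0$ on tight pairs. All other pairs have $\Delta u<(1-\mu)\Omega(d)$. Hence $[x-\varepsilon y]\le1$ for small $\varepsilon>0$, and (7) gives $\Phi(y)\ge0$. This means that
$$\int(1+w)|x|^q\le\lambda(1+w(0))\le C.$$
Since $w\ge A/2$ on $[t_2,\infty)$, (8) gives $|x|^{q+1}\le C/A\le(\ell/2)^{m(q+1)}$ there. □

**THEOREM 1.** *Let $1<q<\infty$, $m\ge1$, and let $\Omega$ be an unbounded concave modulus with $\Omega(1)=1$. Then the solution of (2) has compact support. If $|x|\le\ell^m$ on $[t_0,\infty)$, with $t_0\ge0$ and $0<\ell\le1$, then*
$$T\le t_0+Cm^2\kappa^{-1/m}\ell^{1/4}.\tag{14}$$

*Proof.* Apply Lemma 5 with $\ell,\ell/2,\ell/4,\dots$ and sum the lengths. Since $x$ is even, this gives (14). The hypothesis holds with $t_0=0$, $\ell=1$, and $\kappa>0$. □

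In what follows, all asymptotic statements are uniform in $\Omega$.

**LEMMA 6.** *For large $m$ one has $T\le Cm^2$. Moreover, $\kappa=e^{-o(m)}$.*

*Proof.* Since $\int u=0$, both $\max u$ and $\max(-u)$ are at least $\|u\|_1/(4T)$. The second inequality in (9), with $|r-b|\le2T$, gives $\kappa\ge\min(1,c\|u\|_1/T^2)$.

Fix $0<\varepsilon\le1/8$. Let $\chi$ be a cutoff equal to 1 for $|\xi|\le1-3\varepsilon$ and to 0 for $|\xi|\ge1-2\varepsilon$. Put $y=\chi(D)x$. We apply Lemma 1 to the symbols $(i\xi)^m\chi$ and $(i\xi)^{m+1}\chi$ acting on $x$, and to $(i\xi)^{-m}(1-\chi)$ acting on $u$. This gives
$$[y]\le C_\varepsilon(1-\varepsilon)^m,\qquad \|x-y\|_\infty\le C_\varepsilon(1-4\varepsilon)^{-m}\|u\|_1.$$
For large $m$ we have $[y]\le1/2$, so (7) yields
$$c/m\le\Phi(x-y)\le(\lambda+2T)\|x-y\|_\infty.$$
Since $T\ge c$, it follows that $\kappa\ge c_\varepsilon(1-4\varepsilon)^m/(mT^3)$.

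With $\varepsilon=1/8$, (14) now gives $T\le Cm^2T^{3/m}$. As $T$ is finite, $T\le Cm^2$ for large $m$. Since $\varepsilon$ is arbitrary, $\kappa=e^{-o(m)}$. □

By Theorem 1, $\Phi(y)$ is defined for every continuous $y$.

**LEMMA 7.** *There are a bounded function $p$ supported in $[-T,T]$ and a finite measure $\Pi\ge0$ on $[-T,T]^2$ such that*
$$\Phi(y)=\int py^{(m)},\qquad \int pf=\int\Delta f\,d\Pi,\qquad \Delta u=\Omega(d)>0\quad\Pi\text{-a.e.}\tag{15}$$
*for all $y\in C^m$ and all continuous $f$. The distribution $p^{(m)}$ is a finite measure.*

*Proof.* Suppose that $y^{(m)}$ is bounded and $[y]<\infty$. Put $y_n=y\,\chi(\cdot/n)$, where $0\le\chi\le1$ is a compactly supported cutoff equal to 1 near 0. The functions $\chi(\cdot/n)$ and $y_n^{(m)}-\chi(\cdot/n)y^{(m)}$ are $O(1)$, with Lipschitz constants $O(1/n)$. By (5), their increments are $O(\Omega(d)/\Omega(n))$. So $[y_n]\le[y]+o(1)$, and (7) extends to $y$.

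In particular, $\Phi$ vanishes on polynomials of degree at most $m$. The Peano kernel
$$p(t)=\Phi\big((\cdot-t)_+^{m-1}\big)/(m-1)!$$
is therefore supported in $[-T,T]$, has $\int p=0$, and satisfies the first identity. Also $p^{(m)}=\pm(\lambda\delta_0-g)$.

Equip $[-T,T]$ with the metric $\Omega(|s-t|)$. A 1-Lipschitz function on this space extends to $\mathbb R$ by constants, with the same modulus. Hence $u$ maximizes $\int pf$ over such functions $f$.

The Kantorovich–Rubinstein theorem (Villani (2003), Theorems 1.3 and 1.14) states that, on a compact metric space, this maximum equals the transport cost $\int\Omega(d)\,d\Pi$ of some measure $\Pi$ with marginals $p_+dt$ and $p_-dt$. Thus $\int(\Omega(d)-\Delta u)\,d\Pi=0$, and the integrand is nonnegative. The diagonal is $\Pi$-null because the marginals are mutually singular. □

Define a measure $\nu$ on $[-T,T]$ by
$$\int f\,d\nu=\int\min(1,d)\,(f(s)+f(t))\,d\Pi.$$
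For the rest of this section, fix $\theta>0$ and put
$$\eta=\frac\theta m,\qquad w(t)=e^{\eta t},\qquad N=N(\theta)=\int w|x|^q,\qquad Q=\int pwu,\qquad Q'=-\int(pw)'u.$$
Constants may now depend on $\theta$, and $m$ is sufficiently large. By evenness, $N\ge I\ge c$.

**LEMMA 8.** *(i) $0\le\int w\,d\nu\le e^{o(m)}Q$.*

*(ii) $|Q'|\le Cm^{-1/2}Q$.*

*(iii) Let $h\ge2$ be fixed and $|k|\le E_h$. Then $|\int pw\,(k*u)|\le CQ$ for large $m$, with $C$ independent of $h$.*

*Proof.* Put $u_\varepsilon(t)=u(t+\varepsilon w(t))$. By (5) and (15), for either sign of $\varepsilon$,
$$\int p(u_\varepsilon-u)=\int(\Delta u_\varepsilon-\Omega(d))\,d\Pi\le|\varepsilon|\int\sigma(d)|\Delta w|\,d\Pi.$$
Since $p\in C^1$, a change of variables shows that the left side is $\varepsilon Q'+o(\varepsilon)$. So $|Q'|\le\int\sigma(d)|\Delta w|\,d\Pi$.

We have $Q=\int\Delta(wu)\,d\Pi$. It therefore suffices to compare the three integrands
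$$\min(1,d)(w(s)+w(t)),\qquad \sigma(d)|\Delta w|,\qquad |\Delta(w\cdot(k*u))|$$
with $\Delta(wu)$ on pairs where $\Delta u=\Omega(d)$. Let $R=\sqrt m$.

Suppose $d\le R$. Then $|\Delta w|\le C\eta d\,w(s)\le C\eta R\,w(s)\Omega(d)$, and $\eta R\to0$. As $u$ is bounded, $\Delta(wu)\ge w(s)\Omega(d)/2$. The first and third integrands are at most $Cw(s)\Omega(d)$, since $|\Delta(k*u)|\le C\Omega(d)$ and $|k*u|\le C$. The second is at most $C\eta\,w(s)\Omega(d)$, by (5).

Suppose $d>R$. Apply Lemma 4 at both endpoints with $\zeta=2^{-m}\|E\|_1$, taking $h=2$ for (i) and (ii). The resulting numbers $\gamma_s,\gamma_t$ are at least $\kappa$, and $\kappa\ge2C_2\zeta$ by Lemma 6. Hence
$$\Delta(wu)\ge\tfrac12\big(w(s)\gamma_s+w(t)\gamma_t\big).$$
At each endpoint $b$ we have $1\le\gamma_b/\kappa$, $\ \sigma(d)\le2\gamma_b/R$, and $|k*u(b)|\le U_h(b)\le C\gamma_b$. These are the three required comparisons. □

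We record two further estimates. For $f\in C^1$ put $f^*(t)=\sup_{|r-t|\le1}(|f(r)|+|f'(r)|)$. Treating $d\le1$ and $d>1$ separately in (15), we get
$$\Big|\int pwf\Big|\le C\int wf^*\,d\nu.\tag{16}$$
Next, Lemma 6 implies $E(r)e^{\eta|r|}\le E(r)^{1/2}$ for $|r|\le2T+1$. If $|k|\le E$ and $y=k*x$, then $|y|^q\le CE*|x|^q$ by Jensen's inequality. Therefore
$$\sup_{|t|\le T+1}w|y|^q+\int_{-T}^Tw|y|^q\le CN.\tag{17}$$

Let $M(z)=(1+\eta/(iz))^m$. On $|\operatorname{Re}z|\ge1/8$ the functions $M$ and $1/M$ are holomorphic and bounded uniformly in $m$, and $M(z)\to e^{-i\theta/z}$ uniformly. A *test symbol* is a function
$$\tau(\xi)=a_0+a_1i\xi+(a_2+a_3i\xi)M(\xi)$$
with real coefficients independent of $m$. Constants may depend on these coefficients.

For a cutoff $\chi$ put $\Psi(\tau\chi)=\langle pw,(\tau\chi)(D)u\rangle$. Here $(\tau\chi)(D)u$ means the smooth symbol $(i\xi)^m\tau\chi$ applied to $x$. Its Fourier transform is $O(1+|\xi|)$, and that of $pw$ is $O((1+|\xi|)^{-m})$. So the pairing is an absolutely convergent Fourier integral.

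Since $(wy)^{(m)}=w\,(d/dt+\eta)^my$, (15) and mollification give
$$\Psi(\tau\chi)=\Phi(wy),\qquad y=(\tau\chi/M)(D)x.\tag{18}$$
Using $x'(0)=0$ and $gx'=(|x|^q)'/q$, we find
$$\Psi(1)=Q,\qquad\Psi(i\xi)=Q',\qquad\Psi(M)=\lambda-N,\qquad\Psi(i\xi M)=\eta N/q.\tag{19}$$

Let $\chi_0$ be a cutoff equal to 1 for $|\xi|\le1/4$ and to 0 for $|\xi|\ge1/2$. Let $\chi_4$ be a cutoff equal to 0 for $|\xi|\le\Xi$ and to 1 for $|\xi|\ge2\Xi$.

**LEMMA 9.** *If the constant $\Xi$ is large enough, then for every test symbol and large $m$*
$$|\Psi(\tau\chi_0)|+|\Psi(\tau\chi_4)|\le e^{-cm}(Q+N).\tag{20}$$
*Moreover, $Q\le CN$ and $\int w\,d\nu\le e^{o(m)}N$.*

*Proof.* The polynomial $(iz)^m\tau(z)$ is $O((3/4)^m)$ on $|z|\le5/8$. By Lemma 1, $f=(\tau\chi_0)(D)u$ has $f^*\le C(3/4)^m$. Now (16) and Lemma 8(i) bound the first term in (20).

For the second term, the function $y$ in (18) is obtained from $u$ by the symbol $(i\xi)^{-m}\tau\chi_4/M$. Lemma 1 gives $\|y\|_\infty\le C_\Xi(\Xi/2)^{-m}$. Also
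$$|\Phi(wy)|\le(\lambda+2Te^{\eta T})\|y\|_\infty\le e^{Cm}\|y\|_\infty.$$
This proves (20) for large $\Xi$.

Finally, let $\chi=1-\chi_0-\chi_4$. By (18), Lemma 1, (17) and Hölder's inequality, $|\Psi(\chi)|\le C(N^{1/q}+N)\le CN$. Thus $Q\le e^{-cm}(Q+N)+CN$, so $Q\le CN$. Lemma 8(i) gives the last claim. □

Put $\varphi_m(\theta)=m^{-1}\log N(\theta)$ for $\theta\ge0$. These functions are convex, $\varphi_m(0)\to0$, and $0\le\varphi_m'\le T/m^2\le C$.

Take any sequence of problems with $m\to\infty$, in which $\Omega$ may vary. Along a subsequence, $\varphi_m$ converges locally uniformly to a convex function $\varphi\ge0$ with $\varphi(0)=0$. We work along this subsequence. Define
$$\omega(\theta)=\exp\frac{\theta\varphi'_+(\theta)-\varphi(\theta)}q .$$
By convexity, $\omega$ is nondecreasing and right-continuous, and $\omega\ge1$.

**LEMMA 10.** *Let $\varphi$ be differentiable at $\theta>0$. Then $\sin(\theta/\omega(\theta))\ge0$, with equality if $\varphi(\theta)>0$.*

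*Proof.* Write $a=\varphi'(\theta)$, $\omega=\omega(\theta)$ and $\vartheta=\theta/\omega$. By definition,
$$Ne^{-\theta am}=\omega^{-qm}e^{o(m)}.\tag{21}$$

*Localization in space.* For every $\delta>0$ there is $c_\delta>0$ such that
$$\int_{|t-am^2|>\delta m^2}w|x|^q+\int_{t<(a-\delta)m^2}w\,d\nu\le e^{-c_\delta m}N.\tag{22}$$
This is the exponential Chebyshev argument from the Gärtner–Ellis theorem; see Dembo and Zeitouni (1998). Indeed, let $0<b<\theta$ and use Lemma 9 at $\theta-b$. Both integrals over $t<(a-\delta)m^2$ are then at most
$$\exp\big(m[\,b(a-\delta)+\varphi(\theta-b)+o(1)]\big).$$
For small $b$ we have $b(a-\delta)+\varphi(\theta-b)<\varphi(\theta)$. The right tail is handled in the same way with $\theta+b$.

*Localization in frequency.* Fix $0<\varepsilon<1/8$, and take $\Xi>\omega+1$ as in Lemma 9. Let $\tilde\chi$ be a fixed cutoff equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Put
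$$\chi_2(\xi)=\tilde\chi\Big(\frac{\xi-\omega}\varepsilon\Big)+\tilde\chi\Big(\frac{\xi+\omega}\varepsilon\Big),\qquad \chi_1=(1-\chi_0-\chi_2)\mathbf 1_{|\xi|<\omega},\qquad\chi_3=(1-\chi_2-\chi_4)\mathbf 1_{|\xi|>\omega}.$$
The five cutoffs $\chi_0,\dots,\chi_4$ sum to 1. We show that for every test symbol
$$|\Psi(\tau\chi_1)|+|\Psi(\tau\chi_3)|\le e^{-c_\varepsilon m}N.\tag{23}$$

The cutoff $\chi_1$ is supported in $1/4\le|\xi|\le\omega-\varepsilon$. Let $f=(\tau\chi_1)(D)u$. Since $u$ is bounded, Lemma 1 gives $f^*\le C_\varepsilon$ everywhere. By the same lemma, $f$ and $f'$ are convolutions of $x$ with kernels bounded by $C_\varepsilon(\omega-\varepsilon/2)^mE$. So (17) and (21) give
$$f^*(t)\le\Big(\frac{\omega-\varepsilon/2}{\omega}\Big)^me^{\theta\delta m/q+o(m)}\qquad\text{for }t\ge(a-\delta)m^2,\ |t|\le T.$$
This is exponentially small if $\delta$ is small in terms of $\varepsilon$. In (16), we use this bound and Lemma 9 for $t\ge(a-\delta)m^2$, and (22) for the remaining $t$. This bounds the first term of (23).

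The cutoff $\chi_3$ is supported in $\omega+\varepsilon\le|\xi|\le2\Xi$. Let $y=(\tau\chi_3/M)(D)x$. It satisfies (17) with a constant $C_\varepsilon$. Writing $y$ as a multiplier applied to $u$, we also get $\|y\|_\infty\le C_\varepsilon(\omega+\varepsilon/2)^{-m}$. Split $\int gwy$ at $(a+\delta)m^2$ and apply Hölder's inequality and (22):
$$|\Phi(wy)|\le\lambda\|y\|_\infty+N^{1-1/q}\big(2Te^{\theta(a+\delta)m}\big)^{1/q}\|y\|_\infty+(e^{-c_\delta m}N)^{1-1/q}(C_\varepsilon N)^{1/q}.$$
By (21), the middle term is at most
$$N\Big(\frac{\omega}{\omega+\varepsilon/2}\Big)^me^{\theta\delta m/q+o(m)}.$$
Taking $\delta$ small proves (23).

*The remaining band.* We now choose the two test symbols
$$\tau=M-\cos\vartheta+\frac{\sin\vartheta}\omega\,i\xi\qquad\text{and}\qquad\tau=i\xi M-i\xi\cos\vartheta-\omega\sin\vartheta.$$
Since $M(z)\to e^{-i\theta/z}$, their limits vanish at $\pm\omega$. Hence $|\tau(\pm\omega+\varepsilon z)|\le C\varepsilon$ for $|z|\le3$ and large $m$, with $C$ independent of $\varepsilon$.

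Apply Lemma 1 to $\tilde\chi$ and rescale. The kernel of $\tau\chi_2$ is then bounded by $C\varepsilon E_{1/\varepsilon}$, and Lemma 8(iii) gives $|\Psi(\tau\chi_2)|\le C\varepsilon Q$. Combining this with (19), (20), (23) and Lemma 8(ii), we obtain for large $m$
$$|\lambda-N-Q\cos\vartheta|+\Big|\frac{\theta N}{qm}-Q\,\omega\sin\vartheta\Big|\le C\varepsilon Q+e^{-c_\varepsilon m}N,\tag{24}$$
with $C$ independent of $\varepsilon$.

For large $m$ we have $\theta/(qm)>e^{-c_\varepsilon m}$. So (24) implies $(\omega\sin\vartheta+C\varepsilon)Q>0$. As $Q\ge0$ and $\varepsilon$ is arbitrary, $\sin\vartheta\ge0$.

If $\varphi(\theta)>0$, then $N\to\infty$, and the first term of (24) gives $N\le CQ$. The second term then gives $|\omega\sin\vartheta|\le C\varepsilon+o(1)$. Hence $\sin\vartheta=0$. □

**LEMMA 11.** *One has $\varphi=0$ on $[0,\pi]$, and*
$$\varphi(\theta)=q\Big(\frac\theta\pi-1-\log\frac\theta\pi\Big),\qquad\theta\ge\pi.$$

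*Proof.* By right-continuity, $\sin(\theta/\omega(\theta))\ge0$ for all $\theta>0$. We claim that $\theta/\omega(\theta)\le\pi$ for all $\theta>0$. This holds for $\theta\le\pi$, since $\omega\ge1$. If it holds at $\theta_0$, then monotonicity of $\omega$ gives $\theta/\omega(\theta)<2\pi$ on $[\theta_0,2\theta_0)$. The sign of the sine then forces $\theta/\omega(\theta)\le\pi$ there. The claim follows by iteration.

Now let $\theta$ be a point of differentiability. If $\theta<\pi$, the sine is positive, so $\varphi(\theta)=0$ by Lemma 10.

If $\theta>\pi$, then $\omega(\theta)\ge\theta/\pi>1$. This excludes $\varphi(\theta)=0$, since a zero of $\varphi\ge0$ would have $\varphi'(\theta)=0$ and $\omega(\theta)=1$. Lemma 10 now gives $\theta/\omega(\theta)=\pi$. Thus
$$(\varphi/\theta)'=q\,\theta^{-2}\log(\theta/\pi)\quad\text{a.e. on }(\pi,\infty).$$
Integrating from $\varphi(\pi)=0$ gives the formula. □

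**THEOREM 2.** *Fix $1<q<\infty$. As $m\to\infty$, the solution of (2) satisfies (3) and (4), uniformly over all unbounded concave moduli $\Omega$ with $\Omega(1)=1$.*

*Proof.* It suffices to argue along the subsequence chosen above, since the original sequence was arbitrary. Let $S_m(a)$ be the left side of (4). For $0\le a<q/\pi$ put $\theta_a=\pi/(1-\pi a/q)$. Lemma 11 gives
$$\varphi'(\theta_a)=a,\qquad 1/\omega(\theta_a)=1-\pi a/q.$$

Take $\theta=\theta_a$ and write $x=(1-\chi_4)(D)x+\chi_4(D)x$. We estimate the first part by (17) and (21), and the second by Lemma 1 applied to $u$. Since $x$ is even,
$$\sup_{|t|\ge am^2}|x(t)|\le(1-\pi a/q)^me^{o(m)}+C_\Xi(\Xi/2)^{-m}.$$
Taking $\Xi$ large gives $\limsup S_m(a)\le1-\pi a/q$.

Next take $a<b<q/\pi$, $\theta=\theta_b$ and $0<\delta<b-a$. By (22),
$$N/2\le\int_{|t-bm^2|\le\delta m^2}w|x|^q\le2\delta m^2e^{\theta(b+\delta)m}S_m(a)^{qm}.$$
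With (21) this gives $\liminf S_m(a)\ge(1-\pi b/q)e^{-\theta\delta/q}$. Let $\delta\to0$ and then $b\to a$. This proves (4) for $a<q/\pi$. For the remaining $a$ it follows by monotonicity. It also gives $\liminf T/m^2\ge q/\pi$.

Finally, fix $0<\ell<1$. By (4), $|x|\le\ell^m$ on $[qm^2/\pi,\infty)$ for large $m$. Theorem 1 and Lemma 6 give
$$\limsup T/m^2\le q/\pi+C\ell^{1/4},$$
where $C$ depends only on $q$. Letting $\ell\to0$ proves (3). □

**Remark.** Take $\Omega(d)=d^\alpha$. By uniformity in $\alpha\in(0,1]$, the $L_q$ extremal on $\Sigma(\beta,1)$ has support radius $(q/\pi+o(1))\beta^2$ as $\beta\to\infty$ through all real values. The proof gives no rate of convergence.

## 4. APPLICATION TO ESTIMATION WITH BAHADUR RISK

Suppose we observe
$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad |t|\le A,$$
where $W$ is a Wiener process, $f\in\Sigma(\beta,L)$ and $\beta>1$. For a fixed accuracy $b>0$ consider the risk
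$$r_\varepsilon(A)=\inf_{\hat f}\ \sup_{f\in\Sigma(\beta,L)}\varepsilon^2\log P_f\big(|\hat f-f(0)|\ge b\big).$$
Let $x$ solve (1), and put $I=\|x\|_2^2$ and $h=(b/L)^{1/\beta}$. The standard two-point and linear-estimator bounds (compare Donoho (1994) and Korostelev (1996)) show that $T_\beta$ determines exactly how long the observation interval must be.

**COROLLARY.** *If $A\ge T_\beta h$, then $r_\varepsilon(A)\to-b^2hI/2$ as $\varepsilon\to0$. If $A<T_\beta h$, then $\liminf r_\varepsilon(A)>-b^2hI/2$. The critical half-length $T_\beta h$ equals $(2/\pi+o(1))\beta^2(b/L)^{1/\beta}$ as $\beta\to\infty$ through real values.*

*Proof.* The functions $\pm f_0$, where $f_0=b\,x(\cdot/h)$, belong to $\Sigma(\beta,L)$. The events $|\hat f-b|<b$ and $|\hat f+b|<b$ are disjoint. So the Neyman–Pearson lemma gives
$$\liminf r_\varepsilon(A)\ge-\frac12\int_{-A}^Af_0^2.$$
The integral equals $b^2hI$ if $A\ge T_\beta h$, and is smaller otherwise.

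For $A\ge T_\beta h$ take $\hat f=(\lambda h)^{-1}\int x(t/h)\,dY(t)$. By (15), its bias has absolute value
$$|\Phi(f(h\,\cdot))|/\lambda\le b\,\Phi(x)/\lambda=b-bI/\lambda.$$
Its variance is $\varepsilon^2I/(\lambda^2h)$. Hence its error probability is at most $2\exp(-b^2hI/(2\varepsilon^2))$. The last assertion follows from Theorem 2. □
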